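# The Price of Inter-airline Equity in Airport Scheduling Interventions without Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

When requested flights exceed an airport's capacity, the schedule that displaces them least need not be the fairest to the airlines. We study this conflict in the model of Jacquillat and Vaze, with per-period capacities, equally valued flights and no connections. For displacements of at most one period, they proved that efficiency and lexicographic equity can be optimized together if every three consecutive periods are within capacity, or if airline schedules are exactly proportional. We strengthen both results. Suppose that every $k$ consecutive periods are within capacity. If displacements are limited to two periods, equity multiplies total displacement by at most $\max\{1,(k-2)/2\}$, and this factor is best possible. Under the smallest feasible displacement limit, however large, the factor is at most $3k-5$. For a one-period limit, we give a necessary and sufficient condition on demand and capacity for equity to be free under every division of the flights among any number of airlines. Finally, we extend the proportionality result to approximately proportional schedules with a one-period limit and few enough displaced flights, and to arbitrary limits when capacities are large enough.

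*Keywords:* airport demand management, inter-airline equity, price of fairness, lexicographic optimization, apportionment

## 1. Introduction

A busy airport can reduce delays by moving some flights out of its peak periods before schedules are published. The decision-maker wants to keep total displacement small, and also to spread it fairly among the airlines. This paper asks when these goals agree, and how far apart they can be otherwise. We review earlier work on airport scheduling (Section 1.1) and on resource allocation (Section 1.2), and then state our contributions (Section 1.3).

### 1.1. Equity in Airport Scheduling

Jacquillat and Vaze (2015, 2018) measure efficiency by total displacement. They measure equity by the vector of the airlines' average displacements, minimized lexicographically. They prove two sufficient conditions for one schedule to optimize both, which we recall in Section 2.2, and they show by example that the objectives can conflict. Zografos and Jiang (2019) and Fairbrother et al. (2020) develop richer slot allocation models with fairness objectives and evaluate the trade-off computationally. We know of no earlier necessary and sufficient condition for joint optimality in the model studied here, and of no tight bound on its price of equity.

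### 1.2. Efficiency and Equity in Resource Allocation

Bertsimas et al. (2011, 2012) bound the price of fairness for convex utility sets in terms of the number of agents. For indivisible resources, fairness and efficiency are well understood under matroid structure (Frank and Murota, 2020; Barman et al., 2023; Viswanathan and Zick, 2023). That structure is absent here, since minimal sets of displaced flights can have different sizes. Caragiannis et al. (2016) show that serial dictatorship can cost $2^n-1$ times the optimum when $n$ agents are assigned to capacitated facilities in a metric space, and they obtain a constant factor when all capacities are tripled. Our bounds use the original capacities and do not depend on the number of flights or airlines.

We borrow three ideas. The decomposition in Section 3.2 adapts the level-set approach to isotonic regression (see Jordan et al., 2019). The growth of successive reversals in Lemma 3 is familiar from greedy matching on a line (Kalyanasundaram and Pruhs, 1993). Theorem 3 builds on the device of Jacquillat and Vaze of distributing displacements along a fixed sequence of airlines, which is Jefferson's apportionment sequence (Balinski and Young, 1982).

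### 1.3. Contributions

All results assume equally valued flights and no connections. Let $\delta$ be the displacement limit and $\delta^*$ its smallest feasible value.

- **Bounding the price of equity tightly.** If every $k$ consecutive periods are within capacity, equity multiplies total displacement by at most $\max\{1,(k-2)/2\}$ when $\delta\le2$, and by at most $3k-5$ when $\delta=\delta^*$ (Theorem 1). The first bound is attained, so the second has the right order. The three-period result is the case $k=3$. For $\delta=\delta^*$, its conclusion also holds for $k=4$ and fails for every $k\ge5$.

- **Characterizing joint optimality.** For $\delta=1$, we determine the exact worst price of equity of any demand and capacity profile, over all divisions of the flights among any number of airlines. We give a necessary and sufficient condition for it to be zero, which can be tested in quadratic time (Theorem 2). For one given division, the question is coNP-hard (Proposition 1).

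- **Extending the proportionality result.** For $\delta=1$, it suffices that an efficient schedule displace no more flights from each period than a proportional part of that period contains. For exactly proportional schedules, every $\delta$ is allowed under a lower bound on capacities, which is best possible up to a constant factor (Theorem 3).

### 1.4. Outline

Section 2 presents the model. Section 3 describes the schedules that cannot be improved flight by flight. Section 4 proves the main results and gives instances of the trade-off. Section 5 concludes. Three technical lemmas are in the Appendix.

## 2. Base Model of Scheduling Interventions

### 2.1. Formulation

*Inputs.* The periods are $\mathcal T=\{1,\dots,T\}$. The set $\mathcal D_t$ of flights requested in period $t$ has size $d_t$, and period $t$ has integer capacity $c_t\ge0$. We set $d_t=c_t=0$ outside $\mathcal T$ and call $(d,c)$ the *profile*. An *ownership* partitions the flights into nonempty sets $\mathcal F_1,\dots,\mathcal F_A$, one per airline. We write $n_a=|\mathcal F_a|$ and $n_{at}=|\mathcal F_a\cap\mathcal D_t|$.

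*Variables.* A *schedule* $u$ shifts each flight $i$ by an integer $u_i$, with $|u_i|\le\delta$, so that each period $t$ receives at most $c_t$ flights. We assume that a schedule exists, and denote by $\delta^*$ the least limit for which one does. We also assume that the total excess
$$E=\sum_t(d_t-c_t)^+$$
is positive, since otherwise no flight needs to move.

*Objectives.* A schedule is *efficient* if it minimizes $\Delta(u)=\sum_i|u_i|$. The minimum is denoted by $\Delta^*$, and clearly $\Delta^*\ge E$. The *load* of airline $a$ is $U_a=\sum_{i\in\mathcal F_a}|u_i|$, and its *disutility* is $U_a/n_a$. A schedule is *equitable* if it lexicographically minimizes the disutilities, sorted in non-increasing order.

Let $\Delta^{eq}$ be the least total displacement of an equitable schedule. The *price of equity* is $\Delta^{eq}/\Delta^*-1$. It is zero exactly when there is a *joint optimum*, that is, a schedule that is both efficient and equitable.

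### 2.2. Known Conditions and Their Limitations

For an integer $k\ge2$, consider the following condition.

> $(W_k)$: $\ \sum_{t\in W}d_t\le\sum_{t\in W}c_t$ for every set $W$ of $k$ consecutive integers in $[\,1-\lfloor k/2\rfloor,\ T+\lfloor k/2\rfloor\,]$.

For $\delta=1$, Propositions 1 and 2 of Jacquillat and Vaze (2015) state that a joint optimum exists in each of the following cases:

1. Condition $(W_3)$ holds.
2. There are integers $\alpha_a,\beta_t$ with $n_{at}=\alpha_a\beta_t$ for all $a$ and $t$.

Neither condition is necessary, and neither gives any guarantee when it is violated. The second can be destroyed by adding a single flight.

## 3. Structure of Undominated Schedules

A schedule $u'$ *dominates* $u$ if $|u'_i|\le|u_i|$ for every flight, with at least one strict inequality. Efficient schedules are undominated. So are equitable schedules, under every ownership.

### 3.1. Exchange Properties

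*Boundary* $t$, for $0\le t\le T$, separates periods $t$ and $t+1$. A displaced flight makes a *move*, which is *forward* if it goes to a later period and *backward* otherwise. A *chain* is a sequence of moves, each starting in the period where the previous one ends. A unit of unused capacity is an *idle slot*.

Lemma 1 records three local properties.

**Lemma 1.** *Every undominated schedule satisfies the following.*

*(a) If period $t$ has an idle slot, no forward move crosses boundary $t$ and no backward move crosses boundary $t-1$.*

*(b) If a forward move $s\to s'$ and a backward move $t\to t'$ cross a common boundary, then $s-t'>s'-s$ or $s'-t>t-t'$. Their lengths differ by at least two. In particular, if $\delta\le2$, no boundary is crossed in both directions.*

*(c) The moves contain no directed cycle, and every chain $p_0\to p_1\to\cdots$ satisfies $|p_g-p_h|>|p_{h+1}-p_h|$ for $g\ge h+2$.*

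**Proof.** (a) Such a flight could be placed in period $t$, with a smaller displacement.

(b) We have $s<t$ and $t'<s'$. If both stated inequalities fail, then $|t'-s|\le s'-s$ and $|s'-t|\le t-t'$. Equality in both would give $2s=s'+t'=2t$. Exchanging the two destinations therefore gives a dominating schedule, a contradiction. If $s-t'>s'-s$, then $t-t'\ge s+1-t'\ge s'-s+2$. The other case is symmetric.

(c) The moves of a cycle can all be cancelled. If the inequality fails, send the flight that leaves $p_h$ directly to $p_g$, and cancel the subsequent moves of the chain up to $p_g$. Every period keeps the same number of flights, and the new schedule dominates. $\square$

### 3.2. Decomposition by Idle Slot

Let $Z_t=\sum_{s\le t}(c_s-d_s)$ and $K=Z_T$. Every schedule leaves exactly $K$ idle slots. Denote their periods by $\tau_1\le\dots\le\tau_K$, and let $I_t=|\{j:\tau_j\le t\}|$. Let $f_t$ be the number of forward moves across boundary $t$ minus the number of backward moves. Then
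$$f_t=I_t-Z_t,\qquad \Delta(u)\ge\sum_{t=0}^T|f_t|,\tag{1}$$
with equality in the second relation if no boundary is crossed in both directions.

Fix a *level* $j\in\{1,\dots,K\}$. Call boundary $t$ *low* at this level if $Z_t<j$, and *high* otherwise. Boundary $0$ is low and boundary $T$ is high. We classify each period $t$ by its two boundaries.

| Boundary $t-1$ | Boundary $t$ | Period $t$ |
|---|---|---|
| low | low | *low* |
| high | high | *high* |
| low | high | *rising* |
| high | low | *falling* |

Define
$$C_j(\tau)=|\{t<\tau:\text{ boundary }t\text{ is high}\}|+|\{t\ge\tau:\text{ boundary }t\text{ is low}\}|.$$
The quantity $|I_t-Z_t|$ counts the integers $j$ that satisfy exactly one of $j\le I_t$ and $j\le Z_t$. Summing over $t$ gives
$$\sum_{t=0}^T|f_t|=B+\sum_{j=1}^KC_j(\tau_j),\qquad\text{where } B=\sum_{t=0}^T\big((-Z_t)^++(Z_t-K)^+\big).\tag{2}$$
The constant $B\ge0$ depends only on the profile.

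A rising period $\tau$ is *stable* if, once rising and falling periods are ignored, the last period before $\tau$ (if any) is low and the first period after $\tau$ (if any) is high.

Reversing time replaces level $j$ by level $K+1-j$, exchanges low with high and forward with backward, and preserves stability. We use this symmetry repeatedly.

Lemma 2 shows that an undominated schedule can leave its idle slots only in stable periods.

**Lemma 2.** *If $\delta\le2$, then in every undominated schedule, $\tau_j$ is stable at level $j$ for each $j$.*

**Proof.** Write $\tau=\tau_j$. By Lemma 1(a), $f_\tau\le0\le f_{\tau-1}$. Hence
$$Z_{\tau-1}\le I_{\tau-1}<j\le I_\tau\le Z_\tau,$$
so $\tau$ is rising. By symmetry, it remains to exclude that the first low or high period after $\tau$ is a low period $r$.

In that case $r-\tau$ is even, and the boundaries $\tau+1,\tau+3,\dots,r-1$ and $r$ are low. Since $I_t\ge j$ for $t\ge\tau$, we have $f_t>0$ at each of them. Let $r'$ be the first of $\tau+2,\tau+4,\dots,r$ with $f_{r'}>0$.

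For each $s\in\{\tau+1,\tau+3,\dots,r'-1\}$ we have $f_{s-1}\le0<f_s$. By Lemma 1(b), no forward move crosses boundary $s-1$, so some forward move starts in period $s$. For $s<r'-1$, this move ends in period $s+1$, because $f_{s+1}\le0$.

Redirect one such flight from each $s$ to period $s-1$. Period $\tau$ uses an idle slot, and each of $\tau+2,\dots,r'-2$ loses one flight and gains one. We obtain a schedule in which no displacement has increased. The original schedule is undominated, so all displacements are unchanged and the new schedule is undominated too.

In particular, the last redirected flight was originally placed in period $r'$, which now has an idle slot. But a forward move still crosses boundary $r'$. This contradicts Lemma 1(a). $\square$

## 4. Efficiency and Inter-airline Equity

We first bound the price of equity (Section 4.1). We then identify when it vanishes (Section 4.2), and show the limits of these results (Section 4.3).

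### 4.1. A Tight Bound on the Price of Equity

Theorem 1 bounds the price of equity by the length of the window over which capacity covers demand. Its upper bounds hold for all undominated schedules. They therefore also cover any other equity criterion that is strictly increasing in each airline's disutility.

**Theorem 1.** *Suppose that $(W_k)$ holds for some $k\ge2$. Then $\delta^*\le\lfloor k/2\rfloor$, and every undominated schedule $u$, in particular every equitable schedule under any ownership, satisfies the following.*

*(i) If $\delta\le2$, then $\Delta(u)\le\max\{1,(k-2)/2\}\,\Delta^*$.*

*(ii) For every $\delta$, $\Delta(u)\le(k+4\delta-5)\,\Delta^*$. If $\delta=\delta^*$, then $\Delta(u)\le(3k-5)\,\Delta^*$.*

*For every $k\ge4$, there is an instance satisfying $(W_k)$, with two airlines, unit capacities and $\delta=\delta^*=1$, in which $\Delta^{eq}=\frac{k-2}{2}\Delta^*$.*

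**Proof.** Let $h=\lfloor k/2\rfloor$. By Hall's theorem, a schedule with limit $h$ exists if
$$\sum_{t=p}^qd_t\le\sum_{t=p-h}^{q+h}c_t\qquad\text{for all }1\le p\le q\le T.$$
Since $2h\ge k-1$, some interval containing $[p,q]$ and contained in $[p-h,q+h]$ has length divisible by $k$. Summing $(W_k)$ over its disjoint windows gives the inequality. Hence $\delta^*\le h$.

(i) Let $\mu=\max\{1,(k-2)/2\}$. Let $\tau_j$ and $\tau_j^*$ be the idle periods of $u$ and of an efficient schedule. We claim that $C_j(\tau_j)\le\mu\,C_j(\tau^*_j)$ for each $j$. By symmetry, we may assume $\tau_j^*<\tau_j$.

The two costs differ only on the boundaries
$$\tau_j-1,\ \tau_j-2,\ \dots,\ \tau^*_j.$$
Among these, $C_j(\tau_j)$ counts the high ones and $C_j(\tau_j^*)$ counts the low ones. By Lemma 2, this list starts with a low boundary and alternates until it either ends or reaches two consecutive low boundaries $p$ and $p-1$. The part before $p$, or the whole list if there is no such pair, contains no more high boundaries than low ones.

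Condition $(W_k)$ gives $Z_{t-k}\le Z_t$ for $k\le t\le T$. So every boundary of the list that has the form $p-ik$ or $p-1-ik$, with $i\ge0$, is low. Cut the list from $p$ onward into blocks of length $k$, the last possibly shorter. Each block either is a single low boundary, or has at least two low and at most $k-2$ high boundaries. The list thus has at most $\mu$ times as many high boundaries as low ones, which proves the claim.

By Lemma 1(b) and Equations (1) and (2),
$$\Delta(u)=B+\sum_jC_j(\tau_j)\le\mu\Big(B+\sum_jC_j(\tau^*_j)\Big)\le\mu\,\Delta^*.$$

(ii) Lemma 3 in the Appendix gives $\Delta(u)\le(k+4\delta-5)E$. Now use $E\le\Delta^*$ and $\delta^*\le k/2$.

The last statement is proved in Example 1 of Section 4.3. $\square$

Corollary 1 identifies exactly the window lengths that guarantee a joint optimum.

**Corollary 1.** *Let $\delta=\delta^*$. If $(W_k)$ holds for some $k\in\{2,3,4\}$, then every equitable schedule is efficient. For no $k\ge5$ does $(W_k)$ guarantee a joint optimum.*

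**Proof.** For $k\le4$ we have $\delta^*\le2$, so Theorem 1(i) applies with factor one. For $k\ge5$, use the last statement of Theorem 1. $\square$

### 4.2. Cases of Joint Maximization

We now give an exact criterion for $\delta=1$. Let $V_j$ be the set of periods $\tau$ that are stable at level $j$ and satisfy
$$j\le Z_t+d_t\quad\text{for }\tau\le t\le T,\qquad\qquad j>Z_{t-1}-d_t\quad\text{for }1\le t\le\tau.\tag{3}$$
These inequalities, which time reversal exchanges, prevent a period from sending out more flights than it has. A *selection* is a non-decreasing sequence $(\tau_1,\dots,\tau_K)$ with $\tau_j\in V_j$ for every $j$.

Theorem 2 determines the worst price of equity of every profile, and shows when it is zero.

**Theorem 2.** *Let $\delta=1$ and fix a profile. Over all ownerships, with any number of airlines, the largest value of $\Delta^{eq}$ is*
$$B+\max\Big\{\sum_{j=1}^KC_j(\tau_j):(\tau_1,\dots,\tau_K)\text{ is a selection}\Big\}.\tag{4}$$
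*Moreover, the following are equivalent.*

*(a) Every ownership admits a joint optimum.*

*(b) Under every ownership, every equitable schedule is efficient.*

*(c) At each level $j$, there are as many low periods as high periods between any two elements of $V_j$.*

*Condition (c) can be tested with $O(T^2)$ arithmetic operations.*

**Proof.** By Lemma 4 in the Appendix, the selections are exactly the sequences of idle periods of undominated schedules. By Lemma 1(b) and Equations (1) and (2), expression (4) is therefore the largest total displacement of an undominated schedule. In particular, it bounds $\Delta^{eq}$ from above.

To see that it is attained, take any undominated schedule, and let $M$ be its set of displaced flights. Give $M$ to one airline, and give every other flight to an airline of its own. The sorted disutilities of this schedule are $(1,0,\dots,0)$.

A schedule with a different displaced set must displace a flight outside $M$, whose airline then has disutility one. It is therefore lexicographically worse, unless it displaces no other flight. In that exceptional case, the flight comes from an overloaded period. The set $M$ also contains a flight from that period, and moving this flight alone in the same way is feasible, so $|M|=1$. In all cases $\Delta^{eq}=|M|$, which proves (4).

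Next, let $\tau<\tau'$ be rising at level $j$. The interval $[\tau,\tau')$ contains equally many rising and falling periods. Hence $C_j(\tau')-C_j(\tau)$ is the number of high periods between $\tau$ and $\tau'$ minus the number of low ones. So (c) says that each $C_j$ is constant on $V_j$. If it holds, all undominated schedules have the same total displacement, which gives (b). Clearly (b) implies (a).

Suppose that (c) fails, with $\tau<\tau'$ in $V_j$ and $C_j(\tau)\ne C_j(\tau')$. By Lemma 4(c), each of $\tau$ and $\tau'$ is the $j$th term of a selection. Take the terms before $j$ from the first selection and the terms after $j$ from the second. Inserting either $\tau$ or $\tau'$ in position $j$ gives a selection, and the two have different costs. So (4) exceeds $\Delta^*$, and (a) fails.

Finally, (c) can be tested at one level in $O(T)$ operations. The test depends on $j$ only through comparisons with the numbers $Z_t$, $Z_t+d_t$ and $Z_{t-1}-d_t$. Only $O(T)$ levels need to be examined. $\square$

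For example, take unit capacities and $d=(0,1,1,2,1,1,0)$. This profile violates $(W_k)$ for every $k\le5$. It has $K=1$ and $V_1=\{1,7\}$. Periods 2 and 3 are high, and periods 5 and 6 are low. Equity is therefore free under every ownership.

When (c) fails, a joint optimum may still exist because of how the flights are owned. Define
$$\theta_t=\min_a\frac{n_{at}}{n_a},\qquad\kappa_t=\sum_a\lfloor\theta_tn_a\rfloor.$$
Thus $\kappa_t$ measures, after rounding, the largest part of $\mathcal D_t$ that is divided among the airlines in their daily proportions.

Theorem 3 extends the proportionality result in two directions.

**Theorem 3.** *A joint optimum exists in each of the following cases.*

*(i) $\delta=1$, and some efficient schedule displaces at most $\kappa_t$ flights from each period $t$.*

*(ii) $\delta$ is arbitrary, $n_{at}=\alpha_a\beta_t$ for positive integers $\alpha_a$ and nonnegative integers $\beta_t$, and $c_t\ge N-1$ for all $t\in\mathcal T$, where $N=\sum_a\alpha_a$.*

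**Proof.** Let $\Psi$ be the sequence of airlines defined before Lemma 5 in the Appendix. The loads of every schedule sum to at least $\Delta^*$. By Lemma 5(a), it suffices to find a schedule in which each airline's load equals its number of occurrences in the first $\Delta^*$ terms of $\Psi$. We may permute the destinations of flights requested in the same period, since this preserves feasibility and total displacement.

(i) Let $x_t\le\kappa_t$ be the number of flights displaced from period $t$. Cut the first $\Delta^*$ terms of $\Psi$ into consecutive blocks of lengths $x_1,\dots,x_T$. By Lemma 5(b), block $t$ contains airline $a$ at most $\lceil\theta_tn_a\rceil\le n_{at}$ times. We can therefore give the $x_t$ moves from period $t$ to distinct flights of the airlines listed in block $t$.

(ii) Take an efficient schedule. If two flights are placed in the opposite order to their requests, exchanging their destinations increases neither the sum nor the maximum of their displacements. We may thus list the flights so that both requested and assigned periods are non-decreasing. Cut the part of the list formed by $\mathcal D_t$ into $\beta_t$ *packets* of $N$ consecutive flights.

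We claim that absolute displacements within a packet differ by at most one. Otherwise a packet from some period $t$ contains flights $i,i'$ with $|u_{i'}|\ge|u_i|+2$, and by symmetry $u_{i'}>0$. Period $s=t+u_{i'}-1$ lies strictly between their destinations. Flight $i'$ crosses boundary $s$, so period $s$ is full by Lemma 1(a). Its $c_s\ge N-1$ flights lie between $i$ and $i'$ in the list. The packet would then have at least $N+1$ flights, a contradiction.

Each packet therefore has $r$ displacements of size $m+1$ and $N-r$ of size $m$, for some $m\ge0$ and $0\le r<N$. Process the packets in order, allotting to each the next $mN+r$ terms of $\Psi$.

Lemma 5(b), with $\theta=1/\sum_t\beta_t$, shows that any $N$ consecutive terms contain each airline $a$ at most $\alpha_a$ times, and hence exactly $\alpha_a$ times. So the allotted terms contain airline $a$ exactly $m\alpha_a+r_a$ times, where $0\le r_a\le\alpha_a$ and $\sum_ar_a=r$. Give airline $a$ exactly $\alpha_a$ of the packet's destinations, of which $r_a$ have displacement $m+1$. Each airline receives $\alpha_a\beta_t=n_{at}$ destinations for period $t$, and the loads are as required. $\square$

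If $n_{at}=\alpha_a\beta_t$, then $\kappa_t=d_t$. Part (i) thus contains Proposition 2 of Jacquillat and Vaze (2015). More generally, suppose that each airline's share of period $t$ is at least $\gamma$ times its share of the day. Then $\kappa_t>\gamma d_t-A$. For $\delta=1$, equity is therefore free whenever an efficient schedule displaces at most $(\gamma d_t-A)^+$ flights from each period.

### 4.3. Instances of the Trade-off

We first show that the factor in Theorem 1(i) is attained.

**Example 1.** Let $k\ge4$, $T=k+1$, $\delta=1$, $c_t=1$ for all $t\in\mathcal T$, and
$$d=(0,1,2,1,\dots,1,0).$$
Any window of length $k$ that contains period 3 also contains period 1 or period $k+1$, so $(W_k)$ holds. Airline 1 owns the flight requested in period 2, and airline 2 owns the other $k-1$ flights.

The moves $3\to2$ and $2\to1$ give $\Delta^*=2$. Any schedule that displaces the flight of airline 1 has largest disutility one. If that flight stays, period 1 is idle and a forward move must cross each of the boundaries $3,\dots,k$. These $k-2$ moves suffice, and give largest disutility $(k-2)/(k-1)<1$. Hence $\Delta^{eq}=k-2$.

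The next example shows that the bound $N-1$ in Theorem 3(ii) cannot be lowered to $N/6$.

**Example 2.** Let $m\ge1$. There are $N=6m$ airlines, each with one flight in each of periods 1, 6, 7 and 8. Let
$$c=m\cdot(4,1,1,1,1,4,6,6,1),\qquad\delta=\delta^*=2.$$
The flights of period 1 must fill periods 1 to 3. So $m$ of them move by one period and $m$ by two.

Suppose that periods 4 and 5 receive $z\le m$ and $w\le m$ flights. Boundaries 4 and 5 are crossed at least $z$ and $z+w$ times. Each of boundaries 6, 7 and 8 is crossed at least $2m-z-w$ times. The flights of periods 6 to 8 thus have total displacement at least $6m-z-2w\ge3m$. The value $3m$ is attainable, and it requires $z=w=m$. Every efficient schedule consequently displaces at least $2m$ flights by two periods. Either some load is at least four, or at least $2m$ loads are at least two.

Instead, one can make $m$ moves of each type $6\to5$, $6\to7$, $7\to8$ and $8\to9$. Together with the moves from period 1, there are $6m$ moves, which can be given to distinct airlines. Then $m$ loads equal two and all others equal one. This is lexicographically better than every efficient schedule, so there is no joint optimum.

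Finally, Proposition 1 shows that Theorem 2 has no polynomial-time counterpart for a given ownership, unless P = NP. The difficulty starts at the first window length not covered by Corollary 1.

**Proposition 1.** *For $\delta=1$, deciding whether a given profile and ownership admit a joint optimum is coNP-hard, even if $(W_5)$ holds.*

**Proof.** In three-dimensional matching, we are given three disjoint sets of size $m\ge2$ and a family of triples with one element from each set. We must decide whether $m$ triples cover all elements. This is NP-complete even if no element lies in more than three triples (Garey and Johnson, 1979, problem SP1). We may assume that each element lies in at least one.

A *block* $G(a;b,b')$ consists of six periods of unit capacity with demands $(0,1,2,1,1,0)$. The flights of its second, fourth and fifth periods belong to airlines $a$, $b$ and $b'$. The two flights of its third period belong to an auxiliary airline. We call $a$ the *head* of the block.

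Create one airline for each element. Denote those of the first set by $s_1,\dots,s_m$, and call the others *leaves*. Add airlines $g_1,\dots,g_{m-1}$, and put $g_m=s_m$. Concatenate the blocks $G(g_i;s_i,g_{i+1})$ for $i<m$ and the blocks $G(s;b,b')$ for all triples $(s,b,b')$. Call a head other than $g_1$ *inner*. Each inner airline heads $\ell$ blocks for some $\ell\in\{1,2,3\}$.

Append one period with demand equal to capacity. Fill it so that $g_1$ has 10 flights in total, each leaf has 11, and an inner airline heading $\ell$ blocks has $12\ell$. Condition $(W_5)$ holds, as in Example 1.

In each block, every schedule displaces an auxiliary flight, together with either the flight of $a$ or both flights of $b$ and $b'$. Each alternative can be realized independently in each block. An undominated schedule therefore displaces exactly one of these two sets per block, and nothing else. Call the block *switched* in the second case. The auxiliary airline always has disutility $1/2$ and can be ignored.

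The efficient schedules switch no block. They give disutility $1/10$ to $g_1$, $1/12$ to each inner airline, and zero to each leaf.

If a perfect matching exists, switch its blocks and all blocks headed by $g_1,\dots,g_{m-1}$. The largest disutility falls to $1/11$, so there is no joint optimum.

Conversely, suppose that an undominated schedule is lexicographically better than the efficient ones. It switches some block, and no disutility exceeds $1/10$. So each leaf has load at most one. Each inner airline has load at most $\ell$, because $(\ell+1)/(12\ell)\ge1/9$. An inner airline that is displaced in a switched block headed by another airline must therefore head a switched block itself.

Following these implications, we reach a leaf with disutility $1/11>1/12$. The schedule can then be better only if the block headed by $g_1$ is switched. This forces a switched triple for each $s_i$, and these triples share no leaf. They form a perfect matching.

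Hence a joint optimum exists if and only if there is no perfect matching. $\square$

## 5. Conclusion

Without connections and with equally valued flights, the price of inter-airline equity is controlled by the length of the window over which capacity covers demand. Under the smallest feasible displacement limit, the worst price is zero for windows of up to four periods and grows linearly beyond. For a one-period limit, the profiles on which equity is free under every ownership have an exact and easily tested description.

Three questions remain open. We have not determined the best constant in Theorem 1 for $\delta\ge3$. The necessity part of Theorem 2 uses many small airlines, and a weaker condition may suffice when their number is fixed. Finally, our exchange arguments do not extend directly to connections or unequal valuations.

## Appendix

Lemma 3 proves the bound used in Theorem 1(ii). When $\delta\ge3$, a boundary may be crossed in both directions, so we bound net flows and opposing flows separately.

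**Lemma 3.** *Under $(W_k)$, every undominated schedule satisfies $\Delta(u)\le(k+4\delta-5)E$.*

**Proof.** *Net flows.* We first show that $\sum_t|f_t|\le(k-1)E$. By (1), this sum counts the pairs $(t,j)$, with $j$ any integer, such that $Z_t<j\le I_t$ or $I_t<j\le Z_t$.

Fix $j$ and a maximal interval $[p,q]$ of boundaries with $Z_t<j\le I_t$. We have $1\le p\le q<T$. Since $f_p>0$, period $p$ has no idle slot, so $I_{p-1}=I_p\ge j$. Maximality gives $Z_p<j\le Z_{p-1}$. Charge the interval to the pair $(p,j)$. It has at most $k-1$ elements, since otherwise $(W_k)$ would give $Z_{p+k-1}\ge Z_{p-1}\ge j$ with $p+k-1\le q$.

Symmetrically, a maximal interval $[p,q]$ with $I_t<j\le Z_t$ has at most $k-1$ elements. We charge it to $(q+1,j)$, which satisfies $Z_{q+1}<j\le Z_q$ and $I_{q+1}<j$.

Pairs $(t,j)$ charged in the first way have $I_t\ge j$, and those charged in the second way have $I_t<j$. So no pair is charged twice. There are exactly $E$ pairs with $Z_t<j\le Z_{t-1}$, which proves the bound.

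*Opposing flows.* By Lemma 1(b), the longest moves across any boundary all have the same direction. Call a crossing in the other direction *minor*. If there are $Q$ minor crossings in total, then
$$\Delta(u)\le\sum_t|f_t|+2Q.$$
It remains to show that $Q\le2(\delta-1)E$.

The moves form an acyclic directed multigraph on the periods. They can be partitioned into chains so that the number starting in a period is the positive part of its out-degree minus its in-degree. A period from which a flight leaves is full, by Lemma 1(a), so this number is at most $(d_t-c_t)^+$. There are thus at most $E$ chains. Divide each into *runs*, that is, maximal sequences of consecutive moves in one direction.

We claim that a run makes at most $\delta-1$ minor crossings. By symmetry, consider a forward run that starts in period $y$ and makes a minor crossing of boundary $m$. Let $t\to t'$ be a longest move across $m$. It is backward, and $t'\le m<t$.

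If $y\le t'$, some move $s\to s'$ of the run crosses boundary $t'$. Since $s-t'\le0$, Lemma 1(b) gives $s'-t>t-t'$. This move crosses $m$ and is longer than $t\to t'$, a contradiction. Hence $y\ge t'+1$, and
$$y\le m\le t-1\le y+\delta-2.$$
A run crosses each boundary at most once, so the claim follows.

Now consider a chain with $r$ runs. Let $L_i$ be the length of run $i$, and $\ell_i$ the length of its first move. For $i<r$, let $p$ be the destination of the first move of run $i+1$. By Lemma 1(c), $p$ lies in none of the closed intervals spanned by the moves of run $i$. It therefore lies beyond the starting period of run $i$, and by Lemma 1(c) again, at distance more than $\ell_i$ from it. Thus $\ell_{i+1}>L_i+\ell_i$, and
$$\sum_{i<r}L_i\le\ell_r-\ell_1\le\delta-1.$$
The first $r-1$ runs make at most $\delta-1$ crossings in total, and the last makes at most $\delta-1$ minor crossings. Hence $Q\le2(\delta-1)E$. $\square$

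Lemma 4 describes all undominated schedules for a one-period limit.

**Lemma 4.** *Let $\delta=1$.*

*(a) The idle periods of an undominated schedule form a selection.*

*(b) Every selection is the sequence of idle periods of an undominated schedule.*

*(c) Every element of $V_j$ is the $j$th term of a selection.*

**Proof.** (a) Stability follows from Lemma 2. Every schedule satisfies $f_t\le d_t$ and $-f_{t-1}\le d_t$. For $t\ge\tau_j$, this gives $j\le I_t\le Z_t+d_t$. For $t\le\tau_j$, it gives $j>I_{t-1}\ge Z_{t-1}-d_t$. These are the inequalities (3).

(b) Given a selection, define $I_t$ from it and put $f_t=I_t-Z_t$, so that $f_0=f_T=0$. If $I_t\ge1$, then (3) at level $I_t$ gives $f_t\le d_t$. If $I_t=0$, then $f_t$ is at most the net flow of any schedule across boundary $t$, so again $f_t\le d_t$. Symmetrically, $-f_{t-1}\le d_t$.

Period $t$ is rising at every level $j$ with $\tau_j=t$. Hence $I_t-I_{t-1}\le(Z_t-Z_{t-1})^+\le c_t$, which gives $f_t-f_{t-1}\le d_t$. Together, these inequalities show that
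$$x_t:=(f_t)^++(-f_{t-1})^+\le d_t.$$
Move $(f_t)^+$ flights of $\mathcal D_t$ forward by one period and $(-f_{t-1})^+$ backward. Period $t$ then receives $c_t-(I_t-I_{t-1})$ flights. We obtain a schedule with the prescribed idle periods.

Count $x_t$ level by level, as in (2). A level at which $t$ is rising contributes nothing. A level at which $t$ is falling contributes one, since $\tau_j\ne t$. Therefore
$$x_t=x_t^0+|\{j:t\text{ is low at level }j,\ \tau_j<t\}|+|\{j:t\text{ is high at level }j,\ \tau_j>t\}|,\tag{5}$$
where $x^0_t$ depends only on the profile. By (a) and Lemma 1(b), formula (5) also gives the number of flights displaced from period $t$ in any undominated schedule.

Suppose that our schedule is dominated. Then it is dominated by an undominated schedule, with selection $(\tau'_j)$ and counts $x'\le x$, $x'\ne x$. Call level $j$ *split* if a period that is low or high at level $j$ lies between $\tau_j$ and $\tau'_j$. By (5), some level is split. By symmetry, assume that some split level has $\tau_j<\tau'_j$, and choose the largest such $j$.

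Since $\tau_j$ is stable, some period $t$ with $\tau_j<t<\tau'_j$ is high at level $j$. Level $j$ contributes to $x'_t$ but not to $x_t$. Consider any other level $i$.

- If $t$ is high at level $i$ and $\tau_i>t$, then $i>j$ and $\tau'_i\ge\tau'_j>t$. So if this level contributes to $x_t$, it also contributes to $x'_t$.
- If $t$ is low at level $i$, then $i>j$ and $\tau'_i>t$. The choice of $j$ forces $\tau_i>t$. This level contributes to neither count.

Hence $x'_t>x_t$, a contradiction.

(c) By induction and symmetry, it suffices to show that for $\tau\in V_j$ with $j<K$, some $\tau'\in V_{j+1}$ satisfies $\tau'\ge\tau$. By (a), $V_{j+1}$ contains some $\tau''$, and we may assume $\tau''<\tau$. Below, types refer to level $j+1$ unless stated otherwise.

Boundary $\tau-1$ is low, so period $\tau$ is not high. Let $r$ be the first high period after $\tau$, with $r=T+1$ if there is none, and let $\tau'=r-1\ge\tau$. Boundary $\tau'$ is high and period $\tau'$ is not, so $\tau'$ is rising. The next period, if any, is high.

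Suppose that the last low or high period before $\tau'$ is a high period $t$. Then $t<\tau$, and $t$ is also high at level $j$. By the stability of $\tau$, some period between $t$ and $\tau$ is low at level $j$, and hence at level $j+1$. This contradicts the choice of $t$. So $\tau'$ is stable.

The first family of inequalities in (3) holds for $\tau'$ because it holds for $\tau''<\tau'$. The second holds for $t\le\tau$ because $\tau\in V_j$. For $\tau<t\le\tau'$, period $t$ is not high, so
$$Z_{t-1}-d_t=Z_t-c_t\le\min\{Z_{t-1},Z_t\}<j+1.$$
Thus $\tau'\in V_{j+1}$. $\square$

We end with the sequence used in Theorem 3. Fix an order of the airlines by non-increasing $n_a$. List all pairs $(a,r)$, with $r\ge1$ an integer, by increasing *value* $r/n_a$, breaking ties by the fixed order. Let $\Psi$ be the resulting sequence of airlines.

Part (a) of Lemma 5 is an explicit form of Lemma 7 of Jacquillat and Vaze (2015), and we prove it for completeness. Part (b) removes the need for exact proportionality.

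**Lemma 5.** *(a) For $m\ge1$, the numbers of occurrences of the airlines in the first $m$ terms of $\Psi$ lexicographically minimize $(U_a/n_a)_a$ over nonnegative integer vectors with $\sum_aU_a\ge m$.*

*(b) For $\theta\ge0$, any block of at most $\sum_b\lfloor\theta n_b\rfloor$ consecutive terms of $\Psi$ contains airline $a$ at most $\lceil\theta n_a\rceil$ times.*

**Proof.** (a) Let $v$ be the value of the $m$th term. Airline $a$ has $\bar U_a=\lceil vn_a\rceil-1$ terms of value below $v$. Put $q=m-\sum_a\bar U_a\ge1$ and $R=\{a:vn_a\text{ is an integer}\}$. The first $m$ terms give $\bar U_a+1$ to the $q$ largest airlines of $R$, and $\bar U_a$ to all others. So $q$ ratios equal $v$, and none is larger.

Let $U$ be a feasible vector that is lexicographically no worse. It has no ratio above $v$ and at most $q$ equal to $v$. An airline with ratio $v$ lies in $R$ and has $U_a=\bar U_a+1$. Every other airline has $U_a\le\bar U_a$. The constraint $\sum_aU_a\ge m$ forces exactly $q$ airlines of the first kind, and equality for all others.

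The remaining airlines of $R$ have ratios $v-1/n_a$. The sorted list of these ratios is componentwise smallest when they are the smallest airlines of $R$, as they are in $\Psi$.

(b) Let $r=\lceil\theta n_a\rceil$, and suppose that a block contains $r+1$ occurrences of $a$, with values from $v$ to $v+r/n_a$. For each $b\ne a$, the block contains all terms of $b$ with values in $(v,v+r/n_a]$ or all those with values in $[v,v+r/n_a)$, according to the tie-breaking order. There are at least $\lfloor rn_b/n_a\rfloor\ge\lfloor\theta n_b\rfloor$ such terms. The length of the block is thus at least
$$r+1+\sum_{b\ne a}\lfloor\theta n_b\rfloor>\sum_b\lfloor\theta n_b\rfloor.\qquad\square$$

## References

Balinski, M., Young, H.P., 1982. *Fair Representation: Meeting the Ideal of One Man, One Vote*. Yale University Press.

Barman, S., Narayan, V., Verma, P., 2023. Fair chore division under binary supermodular costs. arXiv:2302.11530.

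Bertsimas, D., Farias, V., Trichakis, N., 2011. The price of fairness. *Operations Research* 59(1), 17–31.

Bertsimas, D., Farias, V., Trichakis, N., 2012. On the efficiency-fairness trade-off. *Management Science* 58(12), 2234–2250.

Caragiannis, I., Filos-Ratsikas, A., Frederiksen, S., Hansen, K., Tan, Z., 2016. Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship. arXiv:1602.08023.

Fairbrother, J., Zografos, K., Glazebrook, K., 2020. A slot-scheduling mechanism at congested airports that incorporates efficiency, fairness, and airline preferences. *Transportation Science* 54(1), 115–138.

Frank, A., Murota, K., 2020. Decreasing minimization on M-convex sets: Background and structures. arXiv:2007.09616.

Garey, M., Johnson, D., 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W.H. Freeman.

Jacquillat, A., Vaze, V., 2015. Inter-airline equity and airline collaboration in airport scheduling interventions. Working paper, Massachusetts Institute of Technology.

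Jacquillat, A., Vaze, V., 2018. Interairline equity in airport scheduling interventions. *Transportation Science*, doi:10.1287/trsc.2017.0817.

Jordan, A., Mühlemann, A., Ziegel, J., 2019. Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

Kalyanasundaram, B., Pruhs, K., 1993. Online weighted matching. *Journal of Algorithms* 14(3), 478–488.

Viswanathan, V., Zick, Y., 2023. Weighted notions of fairness with binary supermodular chores. arXiv:2303.06212.

Zografos, K., Jiang, Y., 2019. A bi-objective efficiency-fairness model for scheduling slots at congested airports. *Transportation Research Part C* 102, 336–350.
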